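# Spurious Factors in Nuclear Norm Penalized Panel Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In latent panel quantile regression, the rank of the nuclear norm penalized fit serves as an estimate of the number of factors at a given quantile. We show that this rank is governed by a deterministic convex program that involves the error densities as well as the factors. If there are $r$ factors and the densities differ across the panel by a ratio of at most $\kappa$, the fitted rank lies asymptotically between $r$ and $r(\kappa+1)^2/(4\kappa)$. For every $\kappa$ this constant is the best possible, even with strong factors and independent Gaussian errors. In particular, the rank is correct when $\kappa<(\sqrt{r+1}+1)/(\sqrt{r+1}-1)$, and this threshold is exact for infinitely many $r$. We also give a criterion for an individual panel. When it fails, no choice of the tuning parameter yields both a consistent fit and the right rank. In a one-factor volatility model, the criterion is that the product of two coefficients of variation be less than one. None of the results requires moments of the errors.

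## 1. Introduction

How many common risks drive asset returns, and is the number the same in the tails as in the center? Belloni, Chen, Madrid Padilla and Wang [3] approach this question through the model

$$
F^{-1}_{Y_{it}\mid X_{it}}(\tau)=X_{it}'\theta(\tau)+\Pi_{it}(\tau),\qquad i\le n,\quad t\le T, \tag{1}
$$

where $\theta(\tau)$ is sparse and $\Pi(\tau)$ has low rank. They minimize the check loss under $\ell_1$ and nuclear norm penalties, and take the rank $\hat r$ of the fitted matrix as the number of factors. This rank enters their information criterion. In a panel of US stocks it equals 1, 7 and 2 at $\tau=0.1$, $0.5$ and $0.9$. Their theory concerns estimation error, and they point out that it makes no claim about the number of factors.

We ask what $\hat r$ estimates, and how far from the truth it can be.

The answer depends on heteroskedasticity. The penalty shrinks the fitted matrix, and shrinkage costs least in cells where the error density is low. Uneven shrinkage bends the fit out of the set of rank $r$ matrices. The extra factors that appear come from bias, so raising the penalty above the noise level does not remove them. We show that the worst-case ratio $\hat r/r$ is exactly the Kantorovich constant

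$$
K(\kappa)=\frac{(\kappa+1)^2}{4\kappa},
$$

where $\kappa$ bounds the ratio of the largest to the smallest density at the quantile.

**Related Literature.** Chen, Dolado and Gonzalo [8], Feng [12] and Chen and Feng [9] estimate the number of quantile factors consistently, using thresholds on fitted singular values or information criteria. Those results do not describe the rank of the penalized fit itself. That rank is used in [3] and, up to a numerical tolerance, in the multitask model of [7].

For the squared loss in fixed dimension, Bach [1] characterized rank consistency by an irrepresentability condition; see [15] for general smooth losses. Our condition $\gamma<1$ below is Bach's condition for a Hessian that acts entrywise. Also in fixed dimension, Fadili, Garrigos, Malick and Peyré [11] bound the fitted rank by the number of unit singular values of a minimal norm dual certificate, a device also used in [10]. The upper bound in Theorem 4.1 is a counterpart of their result. In our problem the dimension grows, there is one observation per entry, and the loss is not differentiable. We also bound the number of spurious factors from below.

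For the lasso, it is classical that the selected model is at most a constant multiple of the true one in size [18]. We borrow from [4] the idea of combining optimality conditions with a count of sign patterns. The constant $K(\kappa)$ is familiar from the inefficiency of least squares [6]. Its sharpness here is not automatic, because an entrywise Hessian is very special. To prove it we adapt port-based teleportation [13], which Beigi and König [2] used to replace a joint quantum measurement by two local ones. Our version is a self-contained matrix construction.

**Outline.** Section 2 presents the estimator and summarizes the results. Section 3 introduces the deterministic program. Section 4 contains the theory, and Section 5 its consequences for asset pricing. Proofs are in the Supplementary Material.

**Notation.** We write $\langle A,B\rangle=\operatorname{tr}(A'B)$. The operations $A\circ B$ and $A/B$ are entrywise, as are the norms $\|A\|_1$ and $\|A\|_\infty$. The Frobenius, spectral and nuclear norms are $\|A\|_F$, $\|A\|_2$ and $\|A\|_*$. The singular values are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, and

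$$
\|A\|_{(k)}=\Big(\sum_{j\le k}\sigma_j(A)^2\Big)^{1/2}=\max\{\langle A,G\rangle:\operatorname{rank}G\le k,\ \|G\|_F\le1\}.
$$

We write $a\ll b$ for $a/b\to0$, and "w.p.a.1" for "with probability approaching one". Positive constants $c,C$ do not depend on $n$ or $T$ and may change from line to line.

## 2. The Estimator and Overview of Rank Results

### 2.1 Basic Setting

Fix $\tau\in(0,1)$ and write (1) as $Y=X\theta+\Pi+\varepsilon$, with $\Pi$ nonrandom. The error $\varepsilon_{it}$ has distribution function $F_{it}$, with $F_{it}(0)=\tau$. Let $f$ be the matrix of densities $f_{it}=F_{it}'(0)$. We call $\max f_{it}/\min f_{it}$ the *density ratio*.

### 2.2 Estimator

With $\rho_\tau(x)=(\tau-1\{x\le0\})x$, the estimator of [3] with unit weights is

$$
(\hat\theta,\hat\Pi)\in\operatorname*{arg\,min}_{\vartheta,A}\ \sum_{i,t}\rho_\tau(Y_{it}-X_{it}'\vartheta-A_{it})+nT\nu_1\|\vartheta\|_1+\nu\|A\|_*. \tag{2}
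$$

Our $\nu$ is their $nT\nu_2$. We set $\hat r=\operatorname{rank}\hat\Pi$, and all statements apply to every minimizer. Except in Corollary 4.2 there are no covariates, which is the version of (2) in Section S1.1 of [3].

### 2.3 Summary of results

- When the penalty dominates the noise, $\hat r$ lies between two counts computed from a deterministic program (Theorem 4.1).
- These counts give $r\le\hat r\le K(\kappa)r$, and $K(\kappa)$ cannot be reduced for any $\kappa$ (Theorem 4.3).
- An index $\gamma$ decides whether the rank can be recovered. For $\gamma<1$ a wide range of penalties works. For $\gamma>1$ no penalty gives a consistent fit of the right rank (Theorem 4.4).

## 3. The Limiting Program

Let $\Pi=U\Sigma V'$ be a compact singular value decomposition of rank $r$. Put

$$
E=UV',\qquad A^\perp=(I-UU')A(I-VV'),\qquad A^\parallel=A-A^\perp.
$$

The subdifferential of the nuclear norm at $\Pi$ and its support function are

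$$
\mathcal Z=\{E+W:W=W^\perp,\ \|W\|_2\le1\},\qquad \phi(A)=\langle E,A\rangle+\|A^\perp\|_*.
$$

Define

$$
D=\operatorname*{arg\,min}_A\ \tfrac12\langle f\circ A,A\rangle+\phi(A),\qquad Z=-f\circ D. \tag{3}
$$

We will see that $\nu D$ is the leading term of $\hat\Pi-\Pi$. The program is strongly convex, and its solution is characterized by

$$
Z\in\mathcal Z,\qquad\langle Z,D\rangle=\phi(D). \tag{4}
$$

Next, let $Z_0$ minimize $\langle A/f,A\rangle$ subject to $A^\parallel=E$. It is the unique solution of $Z_0^\parallel=E$ and $(Z_0/f)^\perp=0$. Set

$$
\gamma=\|Z_0^\perp\|_2.
$$

By (4), $\gamma\le1$ if and only if $D^\perp=0$, and in that case $Z=Z_0$.

**Example.** Let $U=V=u=(\sqrt3/2,\,1/2)'$ and $x=(1/2,\,-\sqrt3/2)'$, and take

$$
f^{(\kappa)}=\begin{pmatrix}1&\kappa\\ \kappa&\kappa\end{pmatrix},\qquad\kappa\ge1.
$$

Solving $\langle Z_0/f^{(\kappa)},xx'\rangle=0$ gives

$$
Z_0=uu'-\gamma xx',\qquad\gamma=\frac{3(\kappa-1)}{\kappa+15}. \tag{5}
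$$

Thus $D^\perp\ne0$ exactly when $\kappa>9$.

A fixed triple $(U_0,V_0,f_0)$ such as this one is called a *pattern*. It generates a sequence of panels by repeating each row and column $J\to\infty$ times:

$$
U=U_0\otimes\frac{1_J}{\sqrt J},\qquad V=V_0\otimes\frac{1_J}{\sqrt J},\qquad f=f_0\otimes1_J1_J',\qquad\Pi=\sqrt{nT}\,UV'.
$$

We take $\varepsilon_{it}=e_{it}/f_{it}$, where the $e_{it}$ are i.i.d. normal with $\tau$-quantile zero and density one at zero. We call such a sequence a *Gaussian design*. By (4), replication multiplies $D$ and $Z$ by $\otimes\,1_J1_J'/J$, and it does the same to $Z_0$. It therefore preserves $\gamma$ and the nonzero singular values of $D^\perp$ and $Z$.

## 4. Theory

### 4.1 The number of fitted factors

**Assumption 1.**

(i) There are positive constants $\underline f,\bar f,\bar f'$ such that $f_{it}\ge\underline f$, $F_{it}'(y)\le\bar f$ and $|F_{it}'(y)-f_{it}|\le\bar f'|y|$ for all $i,t,y$.

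(ii) The rows of $\varepsilon$ are independent. Their $\beta$-mixing coefficients are bounded by $\beta(\cdot)$, and $b=b_n\ge1$ is an integer with $nT\beta(b)\to0$.

For independent errors we take $b=1$.

**Assumption 2.** The rank $r\ge1$ is fixed. The rows of $U$ have norm at most $C/\sqrt n$, and those of $V$ have norm at most $C/\sqrt T$.

We first consider penalties that dominate the noise and are dominated by the factors:

$$
\omega:=b\sqrt{(n+T)\log(nT)}\ \ll\ \nu\ \ll\ \min\{\sigma_r(\Pi),\sqrt{nT}\}. \tag{6}
$$

When $n\asymp T$, the theorems of [3] take $\nu\asymp n^{1/2+1/(1+\mu')}$. For $\mu'>1$, strong factors, and independent or geometrically mixing errors, this choice satisfies (6).

**Theorem 4.1.** *Suppose that Assumptions 1–2 and (6) hold. For every fixed $\eta\in(0,1)$, w.p.a.1,*

$$
r+\#\{j:\sigma_j(D^\perp)\ge\eta\}\ \le\ \hat r\ \le\ \#\{j:\sigma_j(Z)\ge1-\eta\}. \tag{7}
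$$

*Moreover, $\sigma_r(\hat\Pi)\ge\sigma_r(\Pi)-O_{\mathbb P}(\nu)$ and $\sum_{j>r}\sigma_j(\hat\Pi)=O_{\mathbb P}(\nu)$.*

By (4), each singular direction of $\Pi$ or $D^\perp$ is a singular direction of $Z$ with singular value one. In a Gaussian design, (7) therefore gives $\hat r=r+\operatorname{rank}D^\perp$ unless $Z$ has further unit singular values.

The last statement of the theorem shows that the threshold rule of [12] is valid here too. Counting the singular values above a level $a$, with $\nu\ll a\ll\sigma_r(\Pi)$, recovers $r$.

The theorem extends to high dimensional covariates that are unrelated to the factors.

**Corollary 4.2.** *Suppose in addition that the entries $X_{itj}$, $j\le p$, are i.i.d. draws from a fixed bounded distribution with mean zero and variance one, independent of $\varepsilon$. Suppose that $\theta$ has a bounded number of nonzero coordinates, and that*

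$$
\sqrt{\log(pn)/(nT)}\ll\nu_1\ll\nu/\sqrt{nT}.
$$

*Then Theorem 4.1 holds for the joint estimator (2).*

### 4.2 The worst case

Let

$$
\kappa_r=\frac{\sqrt{r+1}+1}{\sqrt{r+1}-1},
$$

so that $K(\kappa_r)\,r=r+1$. Our main result is the following.

**Theorem 4.3.** *Let $\nu$ satisfy (6).*

*(i) Under Assumptions 1–2, if the density ratio is at most $\kappa$, then $r\le\hat r\le K(\kappa)r$ w.p.a.1. In particular, $\hat r=r$ w.p.a.1 if $\kappa<\kappa_r$.*

*(ii) For every $\kappa>1$, every $\eta>0$ and every sufficiently large $r$, there is a Gaussian design with $r$ factors and density ratio at most $\kappa$ in which $\hat r\ge(K(\kappa)-\eta)r$ w.p.a.1.*

*(iii) Let $r=q^2-1$, where $q\ge2$ is the order of a Hadamard matrix. For every $\kappa>\kappa_r$, there is a Gaussian design with $r$ factors and density ratio $\kappa$ in which $\gamma>1$ and $\hat r=r+1$ w.p.a.1.*

*(iv) For every $k\ge2$, there is a Gaussian design with one factor and density ratio at most $90k$ in which $\hat r\ge k$ w.p.a.1.*

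Thus three factors are counted correctly whenever the density ratio is below $3$, and fifteen whenever it is below $5/3$. Neither number can be increased. With enough factors, arbitrarily mild heteroskedasticity can create a spurious one. With a single factor, the worst-case fitted rank is of exact order $\kappa$.

We have not determined the exact threshold for every $r$. For $r=1$, part (i) and (5) place it between $3+2\sqrt2$ and $9$.

### 4.3 Arbitrary tuning

An information criterion may select $\nu$ outside the range (6). Part (ii) of the next result covers all penalties at once.

**Theorem 4.4.** *Suppose that Assumptions 1–2 hold.*

*(i) If $\limsup\gamma<1$ and (6) holds, then $\hat r=r$ w.p.a.1.*

*(ii) Suppose that $\liminf\gamma>1$, that the errors are independent and uniformly tight, that $n\asymp T$, and that $\sigma_1(\Pi)\asymp\sigma_r(\Pi)\asymp\sqrt{nT}$. Then there is $c_0>0$ such that, w.p.a.1 and simultaneously for all $\nu>0$,*

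$$
\hat r>r\qquad\text{or}\qquad\|\hat\Pi-\Pi\|_F>c_0\sqrt{nT}.
$$

Part (ii) applies to the BIC of [3], to cross-validation, and to an oracle who knows $\Pi$.

## 5. Consequences for Asset Pricing

Return volatility is often modeled as the product of an asset effect and a time effect. The index $\gamma$ is then explicit. For a positive vector $s\in\mathbb R^n$, define its coefficient of variation by $\operatorname{cv}(s)^2=n\|s\|^2/\|s\|_1^2-1$.

**Corollary 5.1.** *Suppose that $f_{it}=a_ib_t$. Let $A=\operatorname{diag}(a_i)$, $B=\operatorname{diag}(b_t)$, $\bar U=AU(U'AU)^{-1}$ and $\bar V=BV(V'BV)^{-1}$. Then*

$$
\gamma=\|(\bar U-U)(\bar V-V)'\|_2.
$$

*In particular, let $Y_{it}=s_ig_te_{it}$, with $n\asymp T$ and with $s_i,g_t$ in a fixed compact subset of $(0,\infty)$. Let the $e_{it}$ be i.i.d. with a nonzero $\tau$-quantile and a bounded Lipschitz density that is positive there. Then Theorem 4.4 applies with $r=1$ and*

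$$
\gamma=\operatorname{cv}(s)\operatorname{cv}(g).
$$

Heteroskedasticity across assets alone, or over time alone, gives $\gamma=0$. When both are present, a model with at most one factor at every quantile can have no consistent fit of rank one.

The fitted rank can also vary with $\tau$ while the true rank does not. Take $U,V$ from the design in Theorem 4.3(iv) with $k=7$; their entries are positive. Set $\Pi(\tau)=\tau\sqrt{nT}\,UV'$ for $\tau=0.1,0.5,0.9$. Each of the finitely many cell types can be given a smooth density with these three quantiles and any prescribed positive values there. Prescribe a constant at $0.1$, the pattern of Theorem 4.3(iv) at $0.5$, and the pattern $1_71_7'\otimes f^{(10)}$ at $0.9$. There is one factor at each level, yet by Theorem 4.1 the fitted ranks are **one, at least seven, and two**.

This example does not show that the factors reported in [3] are spurious. Their characteristics are persistent, and their selected penalty, $\nu\approx30$, is comparable to $\sqrt{n+T}$. Theorem 4.1 covers neither feature. The example does show that a profile of fitted ranks cannot by itself establish that the number of factors changes with the quantile.

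---

# Supplementary Material

Besides the symmetrization and contraction inequalities [14], we use four standard facts.

- **(F1)** A convex 1-Lipschitz function of independent signs exceeds its mean by $x$ with probability at most $Ce^{-cx^2}$ [16].
- **(F2)** An $n\times T$ matrix with independent, centered, uniformly bounded entries has spectral norm at most $C\sqrt{n+T}$, both in expectation and w.p.a.1 [16].
- **(F3)** If $p_1,\dots,p_M$, $M\ge2$, are polynomials of degree at most two in $v$ variables, then $(1\{p_j\ge0\})_{j\le M}$ takes at most $e^{Cv\log M}$ values [17].
- **(F4)** Terms of a $\beta$-mixing sequence that are $b$ steps apart can be coupled with independent variables having the same marginals, so that each term is changed with probability at most $\beta(b)$ [5].

## S1. Proof of Theorem 4.1

### S1.1 Auxiliary lemmas

We begin by showing that the solution of (3) is spread over the panel.

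**Lemma S1.** *Let $\|A\|_F\le C$ and $G=f\circ A$, and suppose that $G^\parallel\in\{0,E,-E\}$. Let $d_i$ and $d^t$ be the norms of row $i$ and column $t$ of $A$. Suppose that, for all $i$ and $t$,*

$$
(A^\perp G')_{ii}\le Cd_i/\sqrt n,\qquad(G'A^\perp)_{tt}\le Cd^t/\sqrt T.
$$

*Then $d_i\le C/\sqrt n$, $d^t\le C/\sqrt T$ and $\|A^\parallel\|_\infty\le C/\sqrt{nT}$.*

*Proof.* We have $A^\parallel=UU'A+(I-UU')AVV'$ and $GV\in\{0,\pm U\}$. Row $i$ of $UU'A$ has norm at most $C/\sqrt n$. Row $i$ of $(I-UU')AV$ has norm at most $d_i+C/\sqrt n$. Hence

$$
\underline f\,d_i^2\le(AG')_{ii}\le Cd_i/\sqrt n+C/n,
$$

which bounds $d_i$. Columns are treated symmetrically. Finally,

$$
|A^\parallel_{it}|\le Cd^t/\sqrt n+C(d_i+C/\sqrt n)/\sqrt T.\qquad\square
$$

**Lemma S2.** *If the density ratio is at most $\kappa$, then $\|Z\|_F^2\le K(\kappa)r$. Moreover, $\|D\|_*\le C$ and $\|D\|_\infty\le C/\sqrt{nT}$. In a compact singular value decomposition $D^\perp=\tilde U\tilde\Sigma\tilde V'$, the rows of $\tilde U$ and $\tilde V$ have norms at most $C/\sqrt n$ and $C/\sqrt T$.*

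*Proof.* Let $f_-$ and $f_+$ be the extreme entries of $f$. Summing $(f_+-f_{it})(f_{it}-f_-)D_{it}^2\ge0$ gives

$$
2\sqrt{f_-f_+}\,\|Z\|_F\|D\|_F\le\|Z\|_F^2+f_-f_+\|D\|_F^2\le(f_-+f_+)\langle f\circ D,D\rangle.
$$

By (4),

$$
\langle f\circ D,D\rangle+\|D^\perp\|_*=-\langle E,D\rangle\le\sqrt r\,\|D\|_F.
$$

These inequalities give the first claim. They also bound $\|D\|_F$ and $\|D^\perp\|_*$. Since $D^\parallel$ has rank at most $2r$, we get $\|D\|_*\le C$.

Again by (4), $\langle Z^\perp,D^\perp\rangle=\|D^\perp\|_*$ and $\|Z^\perp\|_2\le1$. This forces $Z\tilde V=\tilde U$ and $Z'\tilde U=\tilde V$. Thus $D^\perp Z'$ and $Z'D^\perp$ are positive semidefinite, and Lemma S1 applies to $A=D$ and $G=-Z$. It bounds $\|D^\parallel\|_\infty$ and the rows and columns of $Z$. The latter bounds pass to the rows of $\tilde U$ and $\tilde V$, and then to $\|D^\perp\|_\infty$. $\square$

Next we control two empirical processes. Put $h=\nu/\sqrt{nT}$, which tends to zero under (6), and define

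$$
\|A\|_\diamond=h\|A\|_1+\nu\|A^\perp\|_*,\qquad
\hat L(A)=\sum_{i,t}\{\rho_\tau(\varepsilon_{it}-A_{it})-\rho_\tau(\varepsilon_{it})\},
$$

$$
L(A)=\mathbb E\hat L(A)=\sum_{i,t}\int_0^{A_{it}}\{F_{it}(y)-\tau\}\,dy.
$$

A *score at* $A$ is a matrix $S$ with $S_{it}\in\partial\rho_\tau(Y_{it}-A_{it})$. Let $\bar S(A)=-\nabla L(A-\Pi)$. By optimality, there is a score $\hat S$ at $\hat\Pi$ with

$$
\hat S/\nu\in\partial\|\hat\Pi\|_*. \tag{S1}
$$

**Lemma S3.**

*(a) For fixed $M$, $\ \sup\{|\hat L(A)-L(A)|:\|A\|_\diamond\le M\nu^2\}=O_{\mathbb P}(\nu\omega)$.*

*(b) $\sup k^{-1/2}\|S-\bar S(A)\|_{(k)}=O_{\mathbb P}(\omega)$. The supremum is over all $k\ge1$, all $A$ of rank at most $k$, and all scores $S$ at $A$.*

*Proof.* Split the columns into $b$ residue classes modulo $b$. By (F4), at a cost of $nT\beta(b)\to0$ in probability, we may assume that the errors within each class are independent. By the triangle inequality, it suffices to prove both bounds in expectation for one class, with $\omega_0=\omega/b$ in place of $\omega$. Let $\xi$ have independent signs on that class and zeros elsewhere.

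(a) By symmetrization and contraction, the expected supremum is at most

$$
4\,\mathbb E\sup|\langle\xi,A\rangle|\le4M\nu^2\,\mathbb E\big(\|\xi^\parallel\|_\infty/h+\|\xi\|_2/\nu\big).
$$

By Assumption 2, each entry of $\xi^\parallel$ is a Rademacher sum with variance at most $C(1/n+1/T)$. Hence $\mathbb E\|\xi^\parallel\|_\infty\le C\omega_0/\sqrt{nT}$. Together with (F2), this gives the bound $CM\nu\omega_0$.

(b) Matrices of rank at most $k$ form the image of $\mathbb R^v$, $v=k(n+T)$, under a quadratic map. Their restrictions to any set of more than $v$ cells therefore form a Lebesgue null set. So, almost surely, no such matrix agrees with $Y$ in more than $v$ cells of the class. Replacing $S$ by $\tau-1\{Y\le A\}$ thus changes it by at most $\sqrt v$ in Frobenius norm.

The new matrix has mean $\bar S(A)$. After symmetrization, it remains to bound

$$
\mathbb E\sup k^{-1/2}\|\xi\circ1\{Y\le A\}\|_{(k)}.
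$$

Given $Y$ and $k$, the indicator matrix takes at most $e^{Ck\omega_0^2}$ values by (F3). For each value, the norm is a convex 1-Lipschitz function of $\xi$, with mean at most $C\sqrt k\,\omega_0$ by (F2). By (F1) and a union bound, the supremum exceeds $C\omega_0+x$ with probability at most $C\sum_{k\ge1}e^{-k-ckx^2}$. Integrating over $x$ finishes the proof. $\square$

### S1.2 Proof of Theorem 4.1

The error $\Delta=\hat\Pi-\Pi$ minimizes the convex function

$$
\hat Q(A)=\hat L(A)+\nu(\|\Pi+A\|_*-\|\Pi\|_*)\ \ge\ \hat L(A)+\nu\phi(A).
$$

*Step 1: localization.* Choose $c_1$ with $\nu\|E\|_\infty\le(c_1-1)h$. For large $n$, we have $|F_{it}(y)-\tau|\ge c_1h$ whenever $|y|\ge2c_1h/\underline f$. With $c_2=2c_1^2/\underline f$, it follows that $L(A)\ge c_1h\|A\|_1-c_2\nu^2$. Therefore

$$
L(A)+\nu\phi(A)\ge\|A\|_\diamond-c_2\nu^2.
$$

By Lemma S3(a), w.p.a.1 $\hat Q$ is positive on the sphere $\|A\|_\diamond=(c_2+1)\nu^2$. Since $\hat Q(0)=0$, convexity gives $\|\Delta\|_\diamond\le(c_2+1)\nu^2$.

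*Step 2: comparison with $\nu D$.* Write $D^\parallel=G_1V'+UG_2'$, with $\|G_1\|_F,\|G_2\|_F\le C$. Put

$$
A_1=U\Sigma^{1/2}+\nu G_1\Sigma^{-1/2},\qquad A_2=V\Sigma^{1/2}+\nu G_2\Sigma^{-1/2}.
$$

Then $\Pi+\nu D=A_1A_2'+\nu D^\perp-\nu^2G_1\Sigma^{-1}G_2'$. Since $\|A_1A_2'\|_*\le(\|A_1\|_F^2+\|A_2\|_F^2)/2$, we obtain

$$
\|\Pi+\nu D\|_*\le\|\Pi\|_*+\nu\phi(D)+C\nu^2/\sigma_r(\Pi).
$$

Lemma S2 gives $\|\nu D\|_\diamond\le C\nu^2$. Combining $\hat Q(\Delta)\le\hat Q(\nu D)$ with Lemma S3(a), (4) and (6) yields

$$
L(\Delta)-L(\nu D)+\nu\langle Z,\Delta-\nu D\rangle\le o_{\mathbb P}(\nu^2).
$$

As $\|\nu D\|_\infty\le Ch$, Assumption 1 gives $\|\nabla L(\nu D)+\nu Z\|_\infty\le Ch^2$. Also $\|\Delta-\nu D\|_1\le C\nu^2/h$ w.p.a.1. Hence

$$
\mathcal R:=L(\Delta)-L(\nu D)-\langle\nabla L(\nu D),\Delta-\nu D\rangle=o_{\mathbb P}(\nu^2).
$$

The function $L$ is convex with $\bar f$-Lipschitz gradient, so $\|\nabla L(\Delta)-\nabla L(\nu D)\|_F^2\le2\bar f\mathcal R$. Thus

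$$
\|\bar S(\hat\Pi)-\nu Z\|_F=o_{\mathbb P}(\nu). \tag{S2}
$$

For fixed $\zeta>0$ and large $n$, cell $(i,t)$ contributes at least $\tfrac12\underline f\zeta h\,(|\Delta_{it}-\nu D_{it}|-\zeta h)$ to $\mathcal R$. Summing over cells gives $\|\Delta-\nu D\|_1\le(\zeta+o_{\mathbb P}(1))\nu\sqrt{nT}$. Since $\zeta$ is arbitrary,

$$
\|\Delta-\nu D\|_1=o_{\mathbb P}(\nu\sqrt{nT}). \tag{S3}
$$

*Step 3: the lower bound.* Let $k=\#\{j:\sigma_j(D^\perp)\ge\eta\}$, which is bounded. Let $\tilde U_k,\tilde\Sigma_k,\tilde V_k$ be the corresponding parts of the decomposition of $D^\perp$. By Assumption 2, Lemma S2 and (S3),

$$
[U,\tilde U_k]'\,\hat\Pi\,[V,\tilde V_k]=
\begin{pmatrix}\Sigma+O_{\mathbb P}(\nu)&O_{\mathbb P}(\nu)\\ O_{\mathbb P}(\nu)&\nu\tilde\Sigma_k+o_{\mathbb P}(\nu)\end{pmatrix}.
$$

The upper left block gives $\sigma_r(\hat\Pi)\ge\sigma_r(\Pi)-O_{\mathbb P}(\nu)$ and is invertible w.p.a.1. Its Schur complement is $\nu\tilde\Sigma_k+o_{\mathbb P}(\nu)$, which is also invertible w.p.a.1. Hence $\hat r\ge r+k$.

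*Step 4: the upper bound.* By (S1), the $\hat r$ largest singular values of $\hat S$ equal $\nu$. Lemma S3(b) and (S2) then give

$$
(1-o_{\mathbb P}(1))\sqrt{\hat r}\le\|Z\|_{(\hat r)}.
$$

As $\|Z\|_F\le C$, this first shows that $\hat r=O_{\mathbb P}(1)$. It then shows that $\sum_{j\le\hat r}\{1-\sigma_j(Z)^2\}=o_{\mathbb P}(1)$. Every summand is nonnegative, so $\sigma_{\hat r}(Z)\ge1-\eta$ w.p.a.1.

*Step 5: size of the extra factors.* From $\hat Q(\Delta)\le0$, $L\ge0$ and Lemma S3(a), we get $\|\hat\Pi\|_*\le\|\Pi\|_*+o_{\mathbb P}(\nu)$. On the other hand,

$$
\sum_{j\le r}\sigma_j(\hat\Pi)\ge\langle E,\hat\Pi\rangle\ge\|\Pi\|_*-O_{\mathbb P}(\nu).
$$

Subtracting proves the last claim. $\square$

### S1.3 Proof of Corollary 4.2

Solve (2) using only the covariates in the support of $\theta$, and let $\hat S$ be a score that certifies optimality. Its entries are bounded, and it is independent of the other covariates. By Hoeffding's inequality, w.p.a.1 every $j$ outside the support satisfies

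$$
|\langle X_{\cdot\cdot j},\hat S\rangle|\le C\sqrt{nT\log(pn)}<nT\nu_1.
$$

The full and restricted programs then have the same minimizers. We may thus assume that $p$ is bounded.

Condition on $X$. By (F2), the law of large numbers and Assumption 2, w.p.a.1 every $\delta$ satisfies

$$
\|X\delta\|_2+\|f\circ X\delta\|_2\le C\sqrt{n+T}\|\delta\|,\quad
\|(X\delta)^\perp\|_F^2\ge c\,nT\|\delta\|^2,\quad
\|(X\delta)^\perp\|_\infty\le C\|\delta\|.
$$

For any $A$, we have $\|(X\delta)^\perp\|_F^2=\langle X\delta+A,(X\delta)^\perp\rangle-\langle A^\perp,X\delta\rangle$. Therefore

$$
nT\|\delta\|\le C\|X\delta+A\|_1+C\sqrt{n+T}\,\|A^\perp\|_*. \tag{S4}
$$

Now repeat Steps 1–2 with $\delta=\vartheta-\theta$, the loss $\hat L(X\delta+A)$, the norm $h\|X\delta+A\|_1+\nu\|A^\perp\|_*$, and the comparison point $(0,\nu D)$. On a ball of radius $M\nu^2$, (S4) gives $\|\delta\|\le CMh$. Four new terms appear:

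$$
\langle\xi,(X\delta)^\perp\rangle,\qquad nT\nu_1\|\delta\|_1,\qquad\nu\langle E,X\delta\rangle,\qquad\nu\langle Z,X\delta\rangle=-\nu\langle D,f\circ X\delta\rangle.
$$

The first arises in Lemma S3(a) and has expected supremum $O(\nu)$. The others are uniformly $o(\nu^2)$. Hence (S2) and (S3) hold with $X\hat\delta+\Delta$ in place of $\Delta$.

Applying (S4) to $A=\Delta-\nu D$ gives $\|\hat\delta\|=o_{\mathbb P}(h)$, so (S3) also holds as written. Lemma S3(b) holds at the fits $X\vartheta+A$, since only $p$ variables are added to the quadratic map. Steps 3–5 then apply as before. $\square$

## S2. Proof of Theorem 4.3

### S2.1 Auxiliary lemmas

Put $\alpha=(\kappa-1)/(\kappa+1)$, so that $K(\kappa)=1/(1-\alpha^2)$. A *partial isometry* is a matrix whose nonzero singular values equal one. The first lemma reduces sharpness to finding a partial isometry $W$ whose entries are proportional, in absolute value, to those of $E+W$.

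**Lemma S4.** *Let $0<\alpha_0<\alpha$, let $W=W^\perp$ be a partial isometry, and let $\Omega$ have entries $\pm1$. For $f_{it}=1+\alpha\Omega_{it}$, the solution of (3) satisfies*

$$
\|D^\perp-aW\|_F+\|Z-E-W\|_F\le C\|W-\alpha_0\Omega\circ(E+W)\|_F.
$$

*Here $a=(\alpha/\alpha_0-1)/(1-\alpha^2)>0$, and $C$ depends only on $\alpha$ and $\alpha_0$.*

*Proof.* Put $Z_1=E+W$ and $D_1=\{(\alpha/\alpha_0)W-Z_1\}/(1-\alpha^2)$. Then $D_1^\perp=aW$, so $Z_1\in\partial\phi(D_1)$. Thus $f\circ D_1+Z_1$ is a subgradient of the objective in (3) at $D_1$. Since $1/f_{it}=(1-\alpha\Omega_{it})/(1-\alpha^2)$,

$$
D_1+Z_1/f=\frac{\alpha}{\alpha_0(1-\alpha^2)}\,(W-\alpha_0\Omega\circ Z_1).
$$

Strong convexity gives $\|D-D_1\|_F\le\|f\circ D_1+Z_1\|_F/(1-\alpha)$. Both bounds follow. $\square$

The next lemma is the construction adapted from [2, 13].

**Lemma S5.** *Let $m$ be a power of two, $1\le k<m$, $\alpha_0=\sqrt{k/m}$, $N\ge m^2$ and $d=m^N$. There are a partial isometry $E$ of rank $(m-k)d$, a partial isometry $W=W^\perp$ of rank $kd$, and a sign matrix $\Omega$, such that*

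$$
\|W-\alpha_0\Omega\circ(E+W)\|_F^2\le4m^3d/N.
$$

*Proof.* Let $z=1_m$, and let $w\in\{0,1\}^m$ have $k$ ones. The vectors $\alpha_0z$ and $w$ have equal norms. Take an orthogonal matrix $O$ whose first column is parallel to $\alpha_0z-w$. Then $\alpha_0O'z$ and $O'w$ have opposite first coordinates and agree in all other coordinates.

Let $H$ be a Hadamard matrix with columns $H_1,\dots,H_m$, and put $O_l=\operatorname{diag}(H_l)O$. For $\psi\in\mathbb R^m$, let $P(\psi)$ be the vertical stack of the matrices

$$
\sqrt{m/N}\ \,I_m^{\otimes(j-1)}\otimes\psi'\otimes I_m^{\otimes(N-j)},\qquad j=1,\dots,N.
$$

Define

$$
\Lambda(\psi)=m^{-1/2}\big[P(\psi\circ H_1)O_1^{\otimes N},\ \dots,\ P(\psi\circ H_m)O_m^{\otimes N}\big].
$$

Block $(j,l)$ of $\Lambda(\psi)$ equals

$$
N^{-1/2}\,O_l^{\otimes(j-1)}\otimes\psi'O\otimes O_l^{\otimes(N-j)}.
$$

Every entry of $\Lambda(\psi)$ is therefore a fixed multiple of a single coordinate of $O'\psi$. It follows that, for some sign matrix $\Omega$,

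$$
\Lambda(w)=\alpha_0\Omega\circ\Lambda(z). \tag{S5}
$$

With $e_1,\dots,e_m$ the standard basis, put $R_0=[P(e_1),\dots,P(e_m)]$. Then

$$
\Lambda(\psi)=R_0(\operatorname{diag}(\psi)\otimes I_d)Q,\qquad
Q=(m^{-1/2}H\otimes I_d)\operatorname{diag}(O_1^{\otimes N},\dots,O_m^{\otimes N}),
$$

and $Q$ is orthogonal. Block $(i,l)$ of $R_0'R_0-I$ is

$$
\frac mN\sum_{j=1}^NI_m^{\otimes(j-1)}\otimes\Big(e_ie_l'-\frac{1\{i=l\}}mI_m\Big)\otimes I_m^{\otimes(N-j)}.
$$

The middle factor has trace zero, so the summands are mutually orthogonal. Each has squared Frobenius norm at most $d/m$. Summing over the $m^2$ blocks gives $\|R_0'R_0-I\|_F^2\le m^3d/N$.

Since $N\ge m^2$, the matrix $R_0$ has at least as many rows as columns. Replace all its singular values by one to obtain $R$ with $R'R=I$. As $|s-1|\le|s^2-1|$ for $s\ge0$, we have $\|R-R_0\|_F^2\le m^3d/N$. Set

$$
E=R(\operatorname{diag}(z-w)\otimes I_d)Q,\qquad W=R(\operatorname{diag}(w)\otimes I_d)Q.
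$$

These are partial isometries of the stated ranks, with orthogonal row spaces and orthogonal column spaces. The matrices $W$ and $E+W$ lie within $\|R-R_0\|_F$ of $\Lambda(w)$ and $\Lambda(z)$, respectively. The claim follows from (S5). $\square$

### S2.2 Proof of Theorem 4.3

*(i)* By (7) and Lemma S2, w.p.a.1 we have $r\le\hat r\le K(\kappa)r/(1-\eta)^2$. Choose $\eta$ so that the right side is less than $\lfloor K(\kappa)r\rfloor+1$.

*(ii)* Choose $k$ and $m$ as in Lemma S5, with $\alpha_0$ just below $\alpha$. Lemmas S4 and S5 give a pattern with $(m-k)d$ factors, density ratio at most $\kappa$, and

$$
\|D^\perp-aW\|_F^2\le Cd/N,
$$

where $C$ does not depend on $N$. By the Eckart–Young theorem, $\operatorname{rank}D^\perp\ge(k-C/N)d$. In the resulting Gaussian design, Theorem 4.1 shows that w.p.a.1

$$
\frac{\hat r}r\ge\frac{m-C/N}{m-k}.
$$

As $N\to\infty$, the right side tends to $1/(1-\alpha_0^2)$, which can be made arbitrarily close to $K(\kappa)$.

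To reach every large $r$, form a block diagonal sum of copies of one such pattern and fewer than $(m-k)d$ patterns of size $1\times1$. Put $f_{it}=1$ in all new cells. By (4), $D$ is the block diagonal sum of the individual solutions, so the ranks add.

*(iii)* Let $H$ be a Hadamard matrix of order $q$, and define

$$
O_{(i,j),(k,l)}=H_{ij}H_{kl}H_{il}H_{kj}/q.
$$

From $HH'=H'H=qI$, the matrix $O$ is orthogonal and satisfies $O1=1$. Take

$$
W=11'/q^2,\qquad E=O-W,\qquad\Omega=qO,\qquad\alpha_0=1/q.
$$

Then $E$ is a partial isometry of rank $q^2-1$, and $W=W^\perp=\alpha_0\Omega\circ(E+W)$. The condition $\kappa>\kappa_r$ means that $\alpha>\alpha_0$. Lemma S4 gives $D^\perp=aW\ne0$ and $Z=O$. Hence $\gamma>1$, and both sides of (7) equal $r+1$ for small $\eta$.

*(iv)* For $\kappa=9$, the example (5) has dual solution $Z_9=uu'-xx'$. Write

$$
Z_9=\frac12\begin{pmatrix}1&\sqrt3\\ \sqrt3&-1\end{pmatrix},\qquad
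\Theta=\frac9{10}\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad\bar\Theta=1_21_2'-\Theta.
$$

Consider the pattern

$$
U=V=k^{-1/2}1_k\otimes u,\qquad
f=1_k1_k'\otimes(\bar\Theta\circ f^{(9)})+kI_k\otimes(\Theta\circ f^{(9)}).
$$

The entries of $f$ lie in $[1/10,\,9k]$, so the density ratio is at most $90k$.

Program (3) has a unique solution and is invariant under simultaneous permutations of the $k$ row blocks and column blocks. With $P=1_k1_k'/k$, it follows that

$$
D=P\otimes D_1+(I-P)\otimes D_2
$$

for some $2\times2$ matrices $D_1$ and $D_2$.

Suppose that $D_2=0$. On matrices of the form $P\otimes A$, the objective is that of the example with $\kappa=9$. Hence $-f^{(9)}\circ D_1=Z_9$, and

$$
Z=P\otimes(\bar\Theta\circ Z_9)+I_k\otimes(\Theta\circ Z_9).
$$

Restricting $Z$ to the range of $(I-P)\otimes I_2$ gives

$$
\|Z\|_2\ge\|\Theta\circ Z_9\|_2=\frac{9(1+\sqrt{13})}{40}>1,
$$

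which contradicts (4). Therefore $D_2\ne0$ and $\operatorname{rank}D^\perp\ge k-1$. Theorem 4.1 gives $\hat r\ge k$ w.p.a.1. $\square$

## S3. Proof of Theorem 4.4

### S3.1 Auxiliary lemmas

In this subsection the assumptions of part (ii) hold. We test (S1) against one deterministic matrix.

**Lemma S6.** *There is a matrix $\Gamma$ such that*

$$
(f\circ\Gamma)^\parallel=0,\qquad\|\Gamma^\perp\|_*=1,\qquad\langle E,\Gamma\rangle=\gamma,\qquad\|\Gamma\|_\infty\le C/\sqrt{nT}.
$$

*Proof.* Comparing $Z_0$ with the feasible point $E$ gives $\|Z_0\|_F\le C$. Lemma S1, applied to $Z_0/f$, gives $\|Z_0\|_\infty\le C/\sqrt{nT}$. Let $x$ and $y$ be leading singular vectors of $Z_0^\perp=Z_0-E$. Since $\gamma>1$ and $x=Z_0^\perp y/\gamma$, we have $\|x\|_\infty\le C/\sqrt n$. Likewise $\|y\|_\infty\le C/\sqrt T$.

Let $\Gamma$ minimize $\langle f\circ A,A\rangle$ subject to $A^\perp=-xy'$. Then $(f\circ\Gamma)^\parallel=0$ and $\|\Gamma\|_F\le C$. Lemma S1 bounds $\|\Gamma\|_\infty$. Finally,

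$$
\langle E,\Gamma\rangle-\gamma=\langle Z_0,\Gamma\rangle=\langle Z_0/f,f\circ\Gamma\rangle=0.\qquad\square
$$

**Lemma S7.** *Let $\varrho\in(0,\infty]$ be nonrandom. Uniformly over matrices $A$ of rank at most $r$ with $\|A-\Pi\|_F\le\varrho$, and over scores $S$ at $A$,*

$$
|\langle S-\bar S(A),\Gamma\rangle|=O_{\mathbb P}\Big(1+\sqrt{n\log n}\,\min\{1,(\varrho/n)^{1/3}\}\Big).
$$

*Proof.* As in Lemma S3, at most $r(n+T)$ residuals vanish, and they contribute $O(1)$. The term $\langle\tau-1\{\varepsilon\le0\},\Gamma\rangle$ has mean zero and bounded variance. What remains is the centered version of

$$
\langle1\{\varepsilon\le0\}-1\{Y\le A\},\Gamma\rangle.
$$

For any $a>0$, the two indicator matrices differ in at most $N_a=\#\{(i,t):|\varepsilon_{it}|\le a\}+\varrho^2/a^2$ cells. Symmetrize and condition on $Y$. By (F3), we obtain a maximum of at most $e^{Cn\log n}$ Rademacher sums, each with variance at most $C\min\{1,N_a/n^2\}$. For finite $\varrho$, the choice $a=(\varrho/n)^{2/3}$ gives $\mathbb EN_a\le Cn^2a$. The sub-Gaussian maximal inequality and Jensen's inequality finish the proof. $\square$

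### S3.2 Proof of Theorem 4.4

For part (i), $Z=Z_0$ for large $n$, so $\sigma_{r+1}(Z)=\gamma$. Apply (7) with $\eta<1-\limsup\gamma$.

For part (ii), suppose that for some $\nu$ we have $\hat r\le r$ and $\|\Delta\|_F\le c_0\sqrt{nT}$. We derive a contradiction on an event that does not depend on $\nu$ and has probability tending to one. Once $c_0$ is small, the constants below depend on neither $\nu$ nor $c_0$. By Weyl's inequality, $\hat r=r$ and the pseudoinverse satisfies $\|\hat\Pi^+\|_2\le C/\sqrt{nT}$. Put $\tau_*=\min(\tau,1-\tau)$.

*Step 1: the fit is bounded.* A unit vector $w$ in the row space of $\hat\Pi$ equals $\hat\Pi'a$ with $\|a\|\le C/\sqrt{nT}$. The vector $w_0=\Pi'a$ satisfies $\|w-w_0\|\le Cc_0$ and $\|w_0\|_\infty\le C/\sqrt T$. Hence

$$
\|w\|_1\ge\langle w,w_0\rangle/\|w_0\|_\infty\ge c_1\sqrt T.
$$

Put $\zeta=\tau_*c_1/3$. The entries of $\Pi$ are bounded. By tightness and Hoeffding's inequality, there is $M$ such that w.p.a.1 every row of $Y$ has at most $\zeta^2T$ entries larger than $M$ in absolute value.

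Suppose that row $i$ of $\hat\Pi$ has direction $w$ and norm greater than $M\sqrt T/\zeta$. If $|w_t|\ge\zeta/\sqrt T$ and $|Y_{it}|\le M$, the residual has the opposite sign to $w_t$, so $\hat S_{it}w_t\le-\tau_*|w_t|$. In the remaining cells, $\hat S_{it}w_t\le(1-\tau_*)|w_t|$, and the values $|w_t|$ sum to at most $2\zeta\sqrt T$. Therefore

$$
\sum_t\hat S_{it}w_t\le-\tau_*c_1\sqrt T+2\zeta\sqrt T<0.
$$

This is impossible, because (S1) gives $\hat S\hat\Pi'=\nu(\hat\Pi\hat\Pi')^{1/2}$, whose diagonal is nonnegative.

The rows of $\hat\Pi$ thus have norm at most $C\sqrt T$. By symmetry, its columns have norm at most $C\sqrt n$. The identity $\hat\Pi=\hat\Pi\hat\Pi^+\hat\Pi$ now gives $\|\hat\Pi\|_\infty\le C$, and so $\|\Delta\|_\infty\le C$.

*Step 2: two bounds involving $\nu$.* Write $\bar S=\bar S(\hat\Pi)$. On bounded sets, $|F_{it}(y)-\tau|\ge c|y|$. Hence

$$
c\|\Delta\|_F^2\le-\langle\bar S,\Delta\rangle\le\|\bar S\|_{(2r)}\|\Delta\|_F.
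$$

By (S1) and Lemma S3(b), w.p.a.1 this gives

$$
\|\Delta\|_F\le C(\nu+n^{3/5}). \tag{S6}
$$

All but $r(n+T)$ entries of $\hat S$ have absolute value at least $\tau_*$. Therefore

$$
\nu\ge\|\hat S\|_2\ge\|\hat S\|_F/\sqrt n\ge c\sqrt n. \tag{S7}
$$

*Step 3: the score is nearly orthogonal to $\Gamma$.* By Assumption 1, $|\bar S_{it}+f_{it}\Delta_{it}|\le C\Delta_{it}^2$. By Lemma S6, $\langle f\circ\Delta,\Gamma\rangle=\langle\Delta^\perp,f\circ\Gamma\rangle$. Also $\Delta^\perp=(\hat\Pi\hat\Pi^+\hat\Pi)^\perp=(\Delta\hat\Pi^+\Delta)^\perp$. It follows that

$$
|\langle\bar S,\Gamma\rangle|\le C\|\Delta\|_F^2/\sqrt{nT}.
$$

If $\nu\ge n^{3/5}$, the right side is at most $Cc_0\nu$ by (S6), and we use Lemma S7 with $\varrho=\infty$. If $\nu<n^{3/5}$, it is at most $Cn^{1/5}$, and we use (S7) and Lemma S7 with $\varrho=Cn^{3/5}$. In both cases, uniformly in $\nu$,

$$
\langle\hat S/\nu,\Gamma\rangle\le Cc_0+o_{\mathbb P}(1). \tag{S8}
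$$

*Step 4: the contradiction.* Put $\hat Z=\hat S/\nu$, and let $u_j,v_j$ be the columns of $U,V$. By (S1),

$$
\sum_{j\le r}\sigma_j(\Pi)(1-u_j'\hat Zv_j)=\|\Pi\|_*-\|\hat\Pi\|_*+\langle\hat Z,\Delta\rangle\le2\|\Delta\|_*\le Cc_0\sqrt{nT}.
$$

Thus $u_j'\hat Zv_j\ge1-Cc_0$ for each $j$. As $\|\hat Z\|_2\le1$, both $\|\hat Zv_j-u_j\|^2$ and $\|\hat Z'u_j-v_j\|^2$ are at most $Cc_0$. Hence $\|\hat Z^\parallel-E\|_F\le C\sqrt{c_0}$. Lemma S6 then gives

$$
\langle\hat Z,\Gamma\rangle=\langle\hat Z^\parallel,\Gamma\rangle+\langle\hat Z,\Gamma^\perp\rangle\ge\gamma-1-C\sqrt{c_0}.
$$

For small $c_0$, this contradicts (S8). $\square$

### S3.3 Proof of Corollary 5.1

Consider

$$
G=\bar UV'+U\bar V'-\bar U\bar V'=E-(\bar U-U)(\bar V-V)'.
$$

Since $U'\bar U=V'\bar V=I$, we have $G^\parallel=E$. Each of the three terms of $G/f=A^{-1}GB^{-1}$ has $U$ as a left factor or $V'$ as a right factor. Thus $(G/f)^\perp=0$ and $G=Z_0$, which proves the formula for $\gamma$.

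In the volatility model, $U=\pm s/\|s\|$, $V=g/\|g\|$ and $f_{it}\propto1/(s_ig_t)$. Hence $\bar U=\pm1_n\|s\|/\|s\|_1$, and

$$
\|\bar U-U\|^2=\|\bar U\|^2-1=\operatorname{cv}(s)^2.
$$

In the same way, $\|\bar V-V\|=\operatorname{cv}(g)$. The remaining conditions of Theorem 4.4 follow from the bounds on $s_i$, $g_t$ and the density of $e_{it}$. $\square$
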